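\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\priv}{\theta_{priv}}

\title{Optimal Utility Bounds for Differentially Private Pairwise Learning\\ under the Polyak-{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private pairwise learning with $G$-Lipschitz, $L$-smooth, possibly non-convex losses under the Polyak-{\L}ojasiewicz (PL) condition with parameter $\mu$. We give a single-pass gradient perturbation method whose excess population risk is, with probability $1-\xi$,
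\[
\mathcal{O}\left(\frac{G^2}{\mu}\left(\frac{\lambda}{n}+\frac{(p+\lambda)\min\{p+\lambda,\log(2/\delta)\}}{n^2\epsilon^2}\right)\right),\qquad\lambda=\log(8/\xi),
\]
once $n$ exceeds a threshold polynomial in the condition number $\kappa=L/\mu$. The hidden constant is universal, whereas earlier fast rates under the PL condition lose powers of $\kappa$ and logarithmic factors, even for pointwise losses. The bound is minimax optimal for both pure and approximate privacy. It holds if either the empirical risks or the population risk satisfy the PL condition. We also show that, in the latter case, some relation between $n$ and $\kappa$ is necessary: when $\kappa$ is unrestricted, even non-private algorithms have excess risk $\Omega(\frac{G^2}{\mu}\min\{1,p/n\})$.
\end{abstract}

\section{Introduction}

In pointwise learning, a model is scored on one instance at a time. Ranking and metric learning score it on two instances together, and are therefore called pairwise learning problems. The instances often describe people, and a trained model can expose them. Differential Privacy (DP) \cite{dmns} limits this exposure at some cost in accuracy, and we would like to know that cost exactly.

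For convex pairwise losses the cost is well understood \cite{xue,yang}. Kang, Liu, Li and Wang \cite{kang21} went beyond convexity by analyzing noisy gradient descent under the Polyak-{\L}ojasiewicz (PL) condition. With $n$ instances and $p$ parameters, they bound the excess population risk by $\mathcal{O}(\sqrt p/(n\epsilon))$ in expectation and by $\mathcal{O}(\sqrt p/(\sqrt n\epsilon))$ with high probability. For pointwise losses, the sharpest comparable result we know is the expectation bound of \cite{lowy},
\begin{equation}\label{eq:old}
\tilde{\mathcal{O}}\left(\frac{G^2}{\mu}\left(\frac{\kappa}{n}+\frac{\kappa^2p\log(1/\delta)}{n^2\epsilon^2}\right)\right),
\end{equation}
where $\kappa$ is the condition number. The optimal strongly convex rate has no factor of $\kappa$ \cite{fkt}. This paper asks whether the PL condition permits the same rate. Our contributions are as follows.

\noindent\textbf{A Single-Pass Gradient Perturbation Method.} We run a tree-based variance-reduced estimator \cite{afkt,arora} in phases of increasing accuracy. The method provides pure or approximate DP and evaluates at most $n$ gradients.

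\noindent\textbf{Optimal Non-convex Utility Bounds.} We remove $\kappa$, $\kappa^2$ and the hidden logarithms from the two terms of \eqref{eq:old}, in expectation and with high probability. The condition number remains only in a second-order term and in a sample size requirement. Up to logarithms, \eqref{eq:old} needs the same requirement to be non-trivial. The leading terms are optimal in $G,\mu,n,p,\epsilon,\delta$ and the confidence level.

\noindent\textbf{A Separation from Strong Convexity.} We construct smooth problems with PL population risk on which every algorithm has excess risk $\Omega(\frac{G^2}{\mu}\min\{1,p/n\})$. The strongly convex rate therefore cannot hold for all values of $\kappa$.

Sections 2 and 3 cover earlier work and notation. Section 4 presents the method and its privacy, and Section 5 its utility and the lower bounds. Comparisons, examples and conclusions follow in Sections 6 to 8. Proofs are in the Appendix.

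\section{Related Work}

Private pairwise learning was studied by output perturbation in \cite{huai}. Optimal expected rates under convexity or strong convexity followed in \cite{xue,yang}. The PL case was taken up in \cite{kang21}, and our comparisons refer to its arXiv version.

More is known for pointwise PL losses. Expected population bounds appear in \cite{zhang} for well-conditioned problems, and in \cite{lowy}, which allows constraints. A high probability bound $\tilde{\mathcal{O}}(\sqrt p/(n\epsilon))$ is given in \cite{kang22}. For the \emph{empirical} risk, \cite{lowy,menart} obtain the strongly convex rate multiplied by $\tilde{\mathcal{O}}(\kappa)$, and \cite{menart} also treats the Kurdyka-{\L}ojasiewicz (KL) condition. Without privacy, fast rates under PL or KL conditions are proved in \cite{leiying,liliu,fat,zhu}, in some cases with further gains under low-noise assumptions that we do not make.

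The closest algorithm to ours is the tree-based private version \cite{arora} of SPIDER \cite{fang}, which finds stationary points of the population risk. Its tree structure comes from \cite{afkt}. Decreasing accuracy targets with a stopping test were used for private empirical risk minimization in \cite{menart}.

\section{Preliminaries}

Norms are Euclidean. The letters $c,C$ denote positive universal constants whose values may change. In our own statements and proofs, $\mathcal{O}(\cdot)$ hides only universal constants.

\subsection{Differential Privacy}

\begin{definition}[\cite{dmns}]
An algorithm $\mathcal{A}$ is $(\epsilon,\delta)$-DP if $\Prob[\mathcal{A}(D)\in S]\le e^\epsilon\Prob[\mathcal{A}(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one entry.
\end{definition}

Throughout, $n\ge3$, $\epsilon,\xi\in(0,1)$ and $\delta\in[0,1)$. With $\log(2/0)=\infty$, put
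\[
\lambda=\log\frac8\xi,\qquad Q=(p+\lambda)\min\Big\{p+\lambda,\log\frac2\delta\Big\},\qquad \cR=\frac\lambda n+\frac{Q}{n^2\epsilon^2}.
\]
We use a noise vector $b\in\mathbb{R}^p$ and a radius function $\rho$, chosen as follows.
\begin{itemize}
\item If $p+\lambda\le\log(2/\delta)$, then $b$ has density proportional to $e^{-\epsilon\|b\|}$, and $\rho(x)=2(p+x)/\epsilon$.
\item Otherwise $b\sim\mathcal{N}(0,2\epsilon^{-2}\log(2/\delta)I_p)$, and $\rho(x)=\sqrt{6(p+x)\log(2/\delta)}/\epsilon$.
\end{itemize}
If a statistic moves by at most $\Delta$ when one entry changes, then adding $\Delta b$ to it is $(\epsilon,\delta)$-DP. This follows from the triangle inequality in the first case, and is \cite[Theorem A.1]{dr} in the second.

\subsection{Pairwise Learning}

Let $\cC\subseteq\mathbb{R}^p$ be closed and convex, with projection $\Pi_\cC$. The dataset $D=(z_1,\dots,z_n)$ is drawn i.i.d.\ from $\cP$. For a loss $\ell(\theta;z,z')$ that is differentiable in $\theta$ and integrable, the empirical risk, population risk and excess population risk are
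\[
F_D(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\theta;z_i,z_j),\qquad F(\theta)=\E\,\ell(\theta;z_1,z_2),\qquad \Err(\theta)=F(\theta)-\inf_\cC F.
\]
We always assume that the loss is $G$-Lipschitz and $L$-smooth: for all pairs $u=(z,z')$ and all $\theta,\theta'\in\cC$,
\[
\|\nabla\ell(\theta;u)\|\le G,\qquad\|\nabla\ell(\theta;u)-\nabla\ell(\theta';u)\|\le L\|\theta-\theta'\|.
\]

\section{Differentially Private Pairwise Learning by Single-Pass Gradient Perturbation}

We form $m=\lfloor n/2\rfloor$ independent pairs $(z_{2i-1},z_{2i})$, as in \cite{hoeffding}, and use each at most once. Phase $k$ aims for a gradient of size $\alpha_k=2^{-k}G$. Every $2^k$ steps it estimates the gradient afresh, and we call this estimate an \emph{anchor}. At other steps it estimates a difference of gradients, called a \emph{correction}.

The method takes a parameter $\mu>0$ and an exponent $\beta\in[1,2]$. The PL case is $\beta=2$, and we use this value everywhere except in Theorem~\ref{thm:kl}. Enlarging $L$ if needed, assume $\kappa=L/\mu\ge1$. With $c_0=2^{16}$, the schedule for $K$ phases is
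\begin{align*}
r_k&=\frac{\alpha_k}{4L},\qquad T_k=\big\lceil513\,\kappa\,2^{(2-\beta)k}\big\rceil, & J_k&=\lceil T_k/2^k\rceil,\\
\lambda_k&=\lambda+2(K-k)+\log J_k, & A_k&=\big\lceil c_0\big(4^k\lambda_k+2^k\rho(\lambda_k)\big)\big\rceil,\\
\lambda_k'&=\lambda+2(K-k)+\log T_k, & B_k&=\big\lceil c_0\big(2^k\lambda_k'+k\rho(\lambda_k')\big)\big\rceil.
\end{align*}
Let $K\ge0$ be the largest integer such that
\[
N(K):=\sum_{k=1}^K(J_kA_k+kT_kB_k)\le m.
\]

Before seeing the data, assign disjoint blocks $S_{k,t}$ of pairs to the steps $0\le t<T_k$ of each phase. If $2^k$ divides $t$, the block has size $A_k$. Otherwise it has size $j(t)B_k$, where the \emph{lag} $j(t)$ is the largest power of two dividing $t$. Phase $k$ has $J_k$ anchors, and each of its $k$ possible lags $j$ occurs at most $T_k/j$ times. Hence $N(K)$ pairs suffice.

\begin{algorithm}[ht]
\caption{Single-pass gradient perturbation}\label{alg}
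\begin{algorithmic}[1]
\STATE Fix $\theta^{(0)}\in\cC$ independently of $D$. Let $b_{k,t}$ be independent copies of $b$.
\FOR{$k=1,\dots,K$}
\STATE $\theta_0\leftarrow\theta^{(k-1)}$
\FOR{$t=0,\dots,T_k-1$}
\IF{$2^k$ divides $t$}
\STATE $v_t\leftarrow\frac1{A_k}\sum_{u\in S_{k,t}}\nabla\ell(\theta_t;u)+\frac{2G}{A_k}b_{k,t}$
\ELSE
\STATE $v_t\leftarrow v_{t-j}+\frac1{jB_k}\sum_{u\in S_{k,t}}\big(\nabla\ell(\theta_t;u)-\nabla\ell(\theta_{t-j};u)\big)+\frac{\alpha_k}{2B_k}b_{k,t}$, where $j=j(t)$
\ENDIF
\STATE $d_t\leftarrow\Pi_\cC(\theta_t-v_t/L)-\theta_t$ and $\theta_{t+1}\leftarrow\theta_t+d_t/\max\{1,\|d_t\|/r_k\}$
\STATE If $\|d_t\|\le r_k$, leave the inner loop.
\ENDFOR
\STATE $\theta^{(k)}\leftarrow$ the last iterate computed
\ENDFOR
\STATE \textbf{return} $\priv=\theta^{(K)}$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantees}

\begin{theorem}\label{thm:dp}
Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP, including when $\delta=0$, and evaluates at most $n$ gradients of $\ell$.
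\end{theorem}

The proof, in Appendix B, does not use the PL condition.

\section{Utility Bounds}

Let $N_\cC(\theta)=\{\nu:\langle\nu,\theta'-\theta\rangle\le0\text{ for all }\theta'\in\cC\}$ be the normal cone. The \emph{slope} of a function $f$ at $\theta\in\cC$ is
\[
s_f(\theta)=\min_{\nu\in N_\cC(\theta)}\|\nabla f(\theta)+\nu\|.
\]
At interior points it equals $\|\nabla f(\theta)\|$.

\begin{definition}[PL condition]
A function $f$ is $\mu$-PL on $\cC$ if $s_f(\theta)^2\ge2\mu(f(\theta)-\inf_\cC f)$ for all $\theta\in\cC$.
\end{definition}

Without constraints, this is the condition used in \cite{kang21}. With constraints, it follows from $\mu$-strong convexity and from the proximal PL condition of \cite{karimi}. Our analysis needs only the weaker inequality
\begin{equation}\label{eq:pl}
\Err(\theta)\le\frac{(s_F(\theta)+\tau)^2}{2\mu}\quad\text{for all }\theta\in\cC,\qquad\text{where }\tau=\frac{2G}{\sqrt m}.
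\end{equation}

\begin{lemma}\label{lem:pl}
Inequality \eqref{eq:pl} holds if $F$ is $\mu$-PL. It also holds if $F_D$ is $\mu$-PL for almost every $D\sim\cP^n$.
\end{lemma}

The second case is the hypothesis of \cite{kang21}. The proof is in Appendix A.

\begin{remark}
Requiring both the Lipschitz and PL properties on all of $\mathbb{R}^p$ is degenerate \cite{lowy,menart}, which is why we allow constraints. Moreover, Theorems~\ref{thm:dp} to \ref{thm:kl} use the Lipschitz property only through $\|\nabla\ell(\theta^{(0)};u)\|\le G$ and $\|\nabla\ell(\theta;u)-\nabla\ell(\theta;u')\|\le2G$. They therefore also cover smooth regularized losses on $\mathbb{R}^p$.
\end{remark}

Our sample size requirement is, for a sufficiently large universal constant $C_0$,
\begin{equation}\label{eq:n}
n\ge C_0\,\kappa\log^4(n)\,\sqrt Q/\epsilon.
\end{equation}

\subsection{Expectation Bound}

\begin{theorem}\label{thm:exp}
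Run Algorithm~\ref{alg} with $\xi=1/2$. If \eqref{eq:pl} and \eqref{eq:n} hold, then
\[
\E\,\Err(\priv)\le C\frac{G^2}{\mu}\left(\frac1n+\frac{p\min\{p,\log(2/\delta)\}}{n^2\epsilon^2}+\frac{\kappa^2\log^4n}{n^2}\right).
\]
\end{theorem}

The proof is in Appendix C.

\begin{remark}
Under the PL condition, every $\theta\in\cC$ has excess risk $\mathcal{O}(G^2/\mu)$. The bound \eqref{eq:old} improves on this only if $n$ is at least of order $\kappa\sqrt{p\log(1/\delta)}/\epsilon$. Up to logarithms, Theorem~\ref{thm:exp} thus covers the whole range in which \eqref{eq:old} is informative. Under \eqref{eq:n}, its last term is at most $\kappa/n$.
\end{remark}

\subsection{High Probability Bound}

Our main result is the following.

\begin{theorem}\label{thm:hp}
If \eqref{eq:pl} and \eqref{eq:n} hold, then with probability at least $1-\xi$,
\[
\Err(\priv)\le C\frac{G^2}{\mu}\left(\frac\lambda n+\frac{Q}{n^2\epsilon^2}+\frac{\kappa^2\lambda^2\log^4n}{n^2}\right).
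\]
In particular, if also $n\ge\kappa^2\lambda\log^4n$, the bound is $\mathcal{O}(G^2\cR/\mu)$.
\end{theorem}

The proof in Appendix C also handles the KL condition, for which \cite{menart} gave private bounds on the empirical risk.

\begin{theorem}\label{thm:kl}
Let $1\le\beta<2$, and suppose that on $\cC$
\begin{equation}\label{eq:kl}
\Err(\theta)\le\frac{G^2}{2\mu}\left(\frac{s_F(\theta)+\tau}{G}\right)^\beta.
\end{equation}
Then, with probability at least $1-\xi$,
\[
\Err(\priv)\le\frac{G^2}{\mu}\left[C\sqrt\cR+\left(\frac{C\kappa\lambda\log^2n}{n}\right)^{\frac1{3-\beta}}+\left(\frac{C\kappa\sqrt Q\log^4n}{n\epsilon}\right)^{\frac1{2-\beta}}\right]^\beta.
\]
\end{theorem}

For fixed $\beta>1$, $\kappa$ and $\xi$, the first term dominates whenever $\sqrt Q/(n\epsilon)$ decays polynomially in $n$.

\subsection{Lower Bounds}

The rate $G^2\cR/\mu$ cannot be improved, even for quadratic losses with $\kappa=1$.

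\begin{theorem}\label{thm:lb}
There are universal constants $c,\xi_0>0$ with the following property. Let $\xi\le\xi_0$ and $\delta\le\min\{\xi,n^{-3}\}$. Let $\cC$ and the data universe be the centered ball of radius $G/(2\mu)$, and let $\ell(\theta;z,z')=\frac\mu2\|\theta-\frac{z+z'}2\|^2$. For every $(\epsilon,\delta)$-DP algorithm, there is a distribution under which its excess risk is at least $c\frac{G^2}\mu\min\{1,\cR\}$ with probability greater than $\xi$.
\end{theorem}

This theorem assembles known packing and fingerprinting arguments \cite{ht,su,bsu,kv}. We prove it in Appendix D so that the match in every parameter can be checked. The next result needs a new construction, given in Appendix E.

\begin{theorem}\label{thm:sep}
Let $G,\mu>0$, $n\ge3$ and $p\ge45$. There exist a ball $\cC\subset\mathbb{R}^p$, a finite $L$, a $G$-Lipschitz and $L$-smooth pairwise loss, and a finite family of distributions whose population risks are $\mu$-PL, such that the following holds. Every algorithm, private or not, has excess risk at least
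\[
c\,\frac{G^2}{\mu}\min\Big\{1,\frac pn\Big\}
\]
with probability at least $1/2$ under some member of the family.
\end{theorem}

\begin{remark}
The algorithm in Theorem~\ref{thm:sep} knows the loss and has unlimited computation. For $p=n$, $\epsilon=1/2$, $\delta=n^{-3}$ and $\xi=1/4$, we have $\cR=\mathcal{O}(\log(n)/n)$, yet the excess risk is of order $G^2/\mu$. So the last conclusion of Theorem~\ref{thm:hp} is false for every algorithm unless $\kappa$ is restricted. The construction uses a $\kappa$ that is doubly exponential in $n$, and does not show that our polynomial threshold is sharp.
\end{remark}

\section{Comparisons}

Table~\ref{tab} lists bounds under the PL condition. The two bounds of \cite{kang21} differ by a factor of $\sqrt n$. Ours have the same order, and their privacy term is the square of the better of those two. Since $\ell(\theta;z,z')$ may ignore $z'$, our results also apply to pointwise learning.

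\begin{table}[ht]
\centering\small
\caption{Bounds under the PL condition at a fixed confidence level, with $V=p\log(1/\delta)/(n\epsilon)^2$. The first three rows suppress $G,L,\mu,\delta$. The others are in units of $G^2/\mu$. The last row assumes \eqref{eq:n}.}\label{tab}
\begin{tabular}{lllll}
\toprule
 & Loss & Risk & Guarantee & Bound\\
\midrule
\cite{kang21} & pairwise & population & expectation & $\tilde{\mathcal{O}}(\sqrt p/(n\epsilon))$\\
\cite{kang21} & pairwise & population & high probability & $\tilde{\mathcal{O}}(\sqrt p/(\sqrt n\epsilon))$\\
\cite{kang22} & pointwise & population & high probability & $\tilde{\mathcal{O}}(\sqrt p/(n\epsilon))$\\
\cite{lowy} & pointwise & population & expectation & $\tilde{\mathcal{O}}(\kappa/n+\kappa^2V)$\\
\cite{menart} & pointwise & empirical & high probability & $\tilde{\mathcal{O}}(\kappa V)$\\
This paper & both & population & both & $\mathcal{O}(1/n+V+\kappa^2\log^4(n)/n^2)$\\
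\bottomrule
\end{tabular}
\end{table}

\subsection*{Technical Novelty}

\paragraph{For Upper Bounds:} The estimator and normalized steps are those of \cite{afkt,arora,fang}. Our contribution is the schedule and its analysis. Noisy gradient descent pays for about $\kappa$ full gradient estimates at the final accuracy, which produces the factors in \eqref{eq:old}. In our schedule, a phase with $2^k\ge T_k$ pays for one anchor. Its other steps have sensitivity proportional to $\alpha_k$, so their privacy cost grows only polylogarithmically as $\alpha_k$ shrinks. The anchor costs grow geometrically, and their total is comparable to the cost of a single private mean estimate. Since all data are fresh, no stability argument is needed.

\paragraph{For Lower Bounds:} As in \cite{feldman}, we attach independent random bits to exponentially many disjoint regions. One of our regions is a descending cone. The difficulty is that a smooth PL function must reveal that cone through its gradient near the apex. We hide the apex at the end of a long chain of nested balls. Each instance omits each link with probability $1/2$ and shows zero-mean decoys in its place. The population risk contains the whole chain, but some link is likely to be missing from all $n$ instances.

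\section{Examples}

In both examples, $z=(x,y)$, $\|x\|\le1$, and $\cC$ is the unit ball.

\begin{example}[Bipartite Ranking]
Let $|y|\le1$ and $\ell(\theta;z,z')=\log(1+e^{-(y-y')\langle\theta,x-x'\rangle})+\frac\mu2\|\theta\|^2$. This loss is $\mu$-strongly convex, so Theorems~\ref{thm:exp} and \ref{thm:hp} apply with $G=L=4+\mu$.
\end{example}

\begin{example}[Robust Pairwise Regression]
Let $y=\langle\theta_*,x\rangle+e$, where $\theta_*\in\cC$, $e\sim\mathcal{N}(0,1/2)$ is independent of $x$, and $\mathrm{Cov}(x)\succeq\varsigma I$ with $\varsigma>0$. Consider the non-convex loss
\[
\ell(\theta;z,z')=1-\exp\big(-(y-y'-\langle\theta,x-x'\rangle)^2/2\big),
\]
for which we may take $G=2$ and $L=4$. With $W=\langle\theta-\theta_*,x-x'\rangle\in[-4,4]$, we have $F(\theta)=1-2^{-1/2}\E e^{-W^2/4}$. Therefore $\Err(\theta)\le\E W^2$ and
\[
s_F(\theta)\|\theta-\theta_*\|\ge\langle\nabla F(\theta),\theta-\theta_*\rangle\ge c\,\E W^2.
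\]
Since $\E W^2\ge2\varsigma\|\theta-\theta_*\|^2$, the population risk is $c\varsigma$-PL. Our theorems apply without any condition on the empirical risk.
\end{example}

\section{Conclusions}

Above a sample size polynomial in $\kappa$, private pairwise learning under the PL condition has the same minimax rate as under strong convexity, up to a universal constant. One pass of gradient perturbation attains it. If only the population risk is PL and $\kappa$ is unrestricted, this equivalence fails. We leave open the exact threshold, and whether any threshold is needed when every empirical risk is PL.

\appendix

\section{Auxiliary Results}

\begin{lemma}\label{lem:conc}
Let $x\ge1$.
\begin{enumerate}
\item[(a)] Let $\bar X$ be the mean of $N$ i.i.d.\ vectors taking values in a set of diameter at most $2H$. Then $\Prob[\|\bar X-\E\bar X\|>3H\sqrt{x/N}]\le e^{-x}$.
\item[(b)] $\Prob[\|b\|>\rho(x)]\le e^{-x}$. Also, $\rho(ax)\le a\rho(x)$ for $a\ge1$, and $\rho(\lambda)\le3\sqrt Q/\epsilon$.
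\end{enumerate}
\end{lemma}
\begin{proof}
(a) The norm has expectation at most $H\sqrt{2/N}$ and bounded differences $2H/N$. By McDiarmid's inequality, it exceeds its expectation by $H\sqrt{2x/N}$ with probability at most $e^{-x}$.

(b) For the first noise law, $\epsilon\|b\|$ is Gamma distributed with shape $p$, so $\E e^{\epsilon\|b\|/2}=2^p$ and Markov's inequality applies. For the second, the norm of a standard Gaussian vector exceeds $\sqrt p+\sqrt{2x}$ with probability at most $e^{-x}$, and $\sqrt p+\sqrt{2x}\le\sqrt{3(p+x)}$. The other claims follow from the formulas for $\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pl}]
The first case is immediate. In the second, for fixed $\theta,\theta'\in\cC$,
\[
2\mu(F(\theta)-F(\theta'))\le\E\,s_{F_D}(\theta)^2\le\E\big(s_F(\theta)+\|\nabla F_D(\theta)-\nabla F(\theta)\|\big)^2.
\]
The vector $\nabla F_D(\theta)$ is the average, over all orderings of $D$, of the mean gradient over $m$ disjoint pairs. By Jensen's inequality, $\E\|\nabla F_D(\theta)-\nabla F(\theta)\|^2\le4G^2/m=\tau^2$. Apply Minkowski's inequality and take the supremum over $\theta'$.
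\end{proof}

\section{Proof of the Privacy Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Changing one instance changes at most one pair, in at most one block $S_{k,t}$. The estimates preceding this step have the same law under both datasets, so condition on them. They determine all iterates so far, and $\|\theta_t-\theta_{t-j}\|\le jr_k$ because each step has length at most $r_k$.

The sensitivity of the current estimate is thus at most $2G/A_k$ for an anchor, and at most $2Ljr_k/(jB_k)=\alpha_k/(2B_k)$ for a correction. Hence $v_t$ is conditionally $(\epsilon,\delta)$-DP. Later steps do not read the changed pair and are post-processing. Finally, each of the $m$ pairs requires at most two gradients.
\end{proof}

\section{Proofs of the Utility Bounds}

The three lemmas below hold for all $\beta\in[1,2]$. Note that \eqref{eq:kl} with $\beta=2$ is \eqref{eq:pl}. Define
\[
Z_k=\frac{16}{\alpha_k}\max_t\|v_t-\nabla F(\theta_t)\|,
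\]
where the maximum is over the steps executed in phase $k$.

\begin{lemma}[Estimation]\label{lem:est}
For $x\ge1$ and $1\le k\le K$, we have $\Prob[Z_k>x]\le4e^{-x\lambda-2(K-k)}$.
\end{lemma}
\begin{proof}
Each block and noise vector is independent of everything computed before its use, so Lemma~\ref{lem:conc} applies conditionally. Except with probability $2e^{-x\lambda_k}$, a given anchor has error at most
\[
3G\sqrt{\frac{x\lambda_k}{A_k}}+\frac{2Gx\rho(\lambda_k)}{A_k}\le x\alpha_k\Big(\frac3{256}+\frac2{c_0}\Big).
\]
The summands of a correction with lag $j$ have norm at most $j\alpha_k/4$. Except with probability $2e^{-x\lambda_k'}$, the increment $v_t-v_{t-j}$ therefore differs from $\nabla F(\theta_t)-\nabla F(\theta_{t-j})$ by at most
\[
\frac{3j\alpha_k}4\sqrt{\frac{x\lambda_k'}{jB_k}}+\frac{\alpha_kx\rho(\lambda_k')}{2B_k}\le x\alpha_k\Big(\frac3{1024}\sqrt{\frac j{2^k}}+\frac1{2c_0k}\Big).
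\]
Iterating $t\mapsto t-j(t)$ reaches an anchor through distinct lags in $\{1,2,\dots,2^{k-1}\}$. Over these lags, $\sum_j\sqrt{j/2^k}<2.5$. If no exception occurs, every error in the phase is thus at most
\[
x\alpha_k\Big(\frac3{256}+\frac{7.5}{1024}+\frac{2.5}{c_0}\Big)<\frac{x\alpha_k}{16}.
\]
The exceptions have total probability at most $2J_ke^{-x\lambda_k}+2T_ke^{-x\lambda_k'}\le4e^{-x\lambda-2(K-k)}$.
\end{proof}

\begin{lemma}[Descent]\label{lem:desc}
Assume \eqref{eq:kl}, and let $1\le k\le K$.
\begin{enumerate}
\item[(a)] $F(\theta^{(k)})-F(\theta^{(k-1)})\le T_kZ_k\alpha_k^2/(64L)$.
\item[(b)] If $s_F(\theta^{(k-1)})\le\alpha_{k-1}$, then $\Err(\theta^{(k-1)})\le8G^22^{-\beta k}/\mu$. If also $Z_k\le1$, then $s_F(\theta^{(k)})\le\alpha_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Optimality of the projection gives $-v_t-Ld_t\in N_\cC(\theta_t+d_t)$, and hence $\langle v_t,d_t\rangle\le-L\|d_t\|^2$. The step $w_t=\theta_{t+1}-\theta_t$ is $d_t$ multiplied by a number in $(0,1]$. So $\theta_{t+1}\in\cC$ and $\langle v_t,w_t\rangle\le-L\|w_t\|^2$. By smoothness,
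\begin{equation}\label{eq:desc}
F(\theta_{t+1})-F(\theta_t)\le-\frac L2\|w_t\|^2+\frac{Z_k\alpha_k}{16}\|w_t\|.
\end{equation}
Since $\|w_t\|\le r_k$, summing proves (a).

For (b), note that $m\ge A_K\ge c_04^K$, so $\tau\le\alpha_k$. The first claim now follows from \eqref{eq:kl}. Suppose $Z_k\le1$. Each step with $\|d_t\|>r_k$ has $\|w_t\|=r_k$, and by \eqref{eq:desc} it decreases $F$ by at least $\alpha_k^2/(64L)$. There can be at most $512\kappa2^{(2-\beta)k}<T_k$ such steps. The phase therefore ends at a step with $\|d_t\|\le r_k$ and $\theta^{(k)}=\theta_t+d_t$. At that point,
\[
s_F(\theta^{(k)})\le\|\nabla F(\theta_t+d_t)-v_t-Ld_t\|\le2Lr_k+\alpha_k/16\le\alpha_k.\qedhere
\]
\end{proof}

\begin{lemma}[Sample count]\label{lem:count}
Let $\Gamma=\log n$ and $\rho_0=\rho(\lambda)$. If $\kappa\le n$, then
\[
n\le C\Big(4^K\lambda+2^K\rho_0+\kappa2^{(3-\beta)K}\lambda\Gamma^2+\kappa2^{(2-\beta)K}\rho_0\Gamma^4\Big).
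\]
\end{lemma}
\begin{proof}
Consider the schedule for $K'=K+1$ phases. By maximality, $N(K')>m\ge n/3$. Since $4^K\le m$, we have $K'=\mathcal{O}(\Gamma)$. For $k\le K'$ it follows that
\[
T_k=\mathcal{O}(\kappa2^{(2-\beta)K}),\qquad\lambda_k\le\lambda_k'=\mathcal{O}(\lambda\Gamma),\qquad\rho(\lambda_k)\le\rho(\lambda_k')=\mathcal{O}(\rho_0\Gamma).
\]
If $J_k=1$, then $\lambda_k\le(1+K'-k)\lambda$ because $\lambda\ge2$. The anchors of all such phases use
\[
\mathcal{O}\Big(\sum_{k\le K'}(1+K'-k)(4^k\lambda+2^k\rho_0)\Big)=\mathcal{O}(4^K\lambda+2^K\rho_0)
\]
pairs. If $J_k>1$, then $J_k\le2T_k/2^k$, so $J_kA_k=\mathcal{O}(T_k(2^k\lambda\Gamma+\rho_0\Gamma))$. In every phase, $kT_kB_k=\mathcal{O}(T_k(2^k\lambda\Gamma^2+\rho_0\Gamma^3))$. Summing over $k\le K'$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:hp} and \ref{thm:kl}]
By Lemma~\ref{lem:est}, all $Z_k\le1$ except with probability $4e^{-\lambda}/(1-e^{-2})<\xi$. We have $s_F(\theta^{(0)})\le G=\alpha_0$. On this event, Lemma~\ref{lem:desc}(b) and induction give $s_F(\priv)\le\alpha_K$, and so
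\begin{equation}\label{eq:final}
\Err(\priv)\le\frac{G^2}{2\mu}\Big(2^{-K}+\frac2{\sqrt m}\Big)^\beta.
\end{equation}

Let $\beta=2$. Condition \eqref{eq:n} implies $\kappa\le n$. For large $C_0$, it also makes the last term in Lemma~\ref{lem:count} contribute at most $n/2$. One of the other three then contributes at least $n/6$, which yields
\begin{equation}\label{eq:K}
4^{-K}\le C\Big(\frac\lambda n+\frac Q{n^2\epsilon^2}+\frac{\kappa^2\lambda^2\Gamma^4}{n^2}\Big).
\end{equation}
Together with \eqref{eq:final} and $m\ge n/3$, this proves Theorem~\ref{thm:hp}.

Let $\beta<2$. If $\kappa\le n$, one of the four terms in Lemma~\ref{lem:count} contributes at least $n/4$. Solving for $2^{-K}$ bounds it by the bracket in Theorem~\ref{thm:kl}. If $\kappa>n$, that bracket is at least $1\ge2^{-K}$. Since $2/\sqrt m=\mathcal{O}(\sqrt\cR)$, the theorem follows from \eqref{eq:final}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
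If all $Z_k\le1$, then \eqref{eq:final} holds. Otherwise, let $k_*$ be the first phase with $Z_{k_*}>1$. By Lemma~\ref{lem:desc} and $T_k\le514\kappa$,
\[
\Err(\priv)\le\frac{8\alpha_{k_*}^2}\mu+\frac9\mu\sum_{k\ge k_*}Z_k\alpha_k^2\le\frac C\mu\sum_{k=1}^K\alpha_k^2Z_k\mathbf{1}\{Z_k>1\}.
\]
The last step uses $\sum_{k\ge k_*}\alpha_k^2\le\frac43\alpha_{k_*}^2$. Integrating the tail in Lemma~\ref{lem:est} gives $\E[Z_k\mathbf{1}\{Z_k>1\}]\le Ce^{-2(K-k)}$. As $\alpha_k^2=4^{K-k}\alpha_K^2$ and $4<e^2$, the right side has expectation $\mathcal{O}(\alpha_K^2/\mu)$. Thus
\[
\E\,\Err(\priv)\le\frac{CG^2}{\mu}\Big(4^{-K}+\frac1n\Big),
\]
and \eqref{eq:K} with $\lambda=\log16$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}

Here and in Appendix E, $\cY$ is a maximal set of unit vectors with mutual distances at least $1$, and $M=|\cY|$. A spherical cap $\{u:\langle u,y\rangle\ge1/2\}$ has normalized measure at most $e^{-p/8}$. Hence $M\ge e^{p/8}$, and in particular $M\ge2$.

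The excess risk is $\frac\mu2\|\theta-\E z\|^2$. Rescale to the unit ball. Suppose that a private estimator $\hat z$ satisfies $\|\hat z-\E z\|<\gamma/20$ with probability at least $1-\xi$ under every distribution, where $\gamma\le1/2$. It suffices to show $\gamma\ge c\min\{1,\sqrt\cR\}$. Write $h=\log(2/\delta)$, and take $\xi_0$ small, so that $\lambda\le2h$.

\paragraph{A consequence of privacy.} If $\cP,\cP'$ have total variation distance at most $t$, then for every event $S$,
\begin{equation}\label{eq:group}
\Prob_\cP[\hat z\in S]\le e^{2nt\epsilon}\big(\Prob_{\cP'}[\hat z\in S]+n\delta\big).
\end{equation}
Indeed, let $g(z)$ be the probability of $S$ when one entry equals $z$ and the others follow a fixed product law. Privacy gives $\sup g-\inf g\le2\epsilon\inf g+\delta$, so $\E_\cP g\le(1+2t\epsilon)\E_{\cP'}g+\delta$. Apply this to the $n$ entries in turn.

\paragraph{Sampling.} The two laws on $\{\pm e_1\}$ with means $\pm\gamma e_1$ have relative entropy at most $3\gamma^2$. The estimator distinguishes them with error at most $\xi$ under each. The Bretagnolle-Huber inequality gives $2\xi\ge\frac12e^{-3n\gamma^2}$, so $\gamma\ge c\sqrt{\lambda/n}$.

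\paragraph{Privacy when $p\le32h$.} Let $\cP_y$ put mass $\gamma$ on $y\in\cY$ and the rest on $0$. The balls of radius $\gamma/20$ about the means are disjoint. Fix $y_0$. Under $\cP_{y_0}$, the ball of some $y\ne y_0$ has probability at most $\xi/(M-1)\le2\xi/M$. By \eqref{eq:group},
\[
\tfrac12\le e^{2n\gamma\epsilon}(2\xi/M+\delta^{2/3}).
\]
Thus $n\gamma\epsilon\ge c\min\{p+\lambda,h\}$. Since $\sqrt Q\le p+\lambda\le34h$, we get $\gamma\ge c\sqrt Q/(n\epsilon)$.

\paragraph{Privacy when $p>32h$.} Let $k=\min\{n,\lfloor\sqrt{p/(32h)}\rfloor\}$. Draw $\pi$ uniformly from $[-1,1]^p$. Given $\pi$, draw $x_1,\dots,x_k\in\{\pm1\}^p$ with all coordinates independent and $\E[x_i\mid\pi]=\pi$. Let $\bar x$ be their average. Let $\cP$ put mass $\gamma/k$ on each $x_i/\sqrt p$ and the rest on $0$.

Let $f$ be $\sqrt p\,\hat z/\gamma$ clipped to $[-1,1]^p$. Then $\E\|f-\bar x\|_1\le p(1/20+2\xi)\le p/12$. Differentiating the likelihood of the $x_i$ gives
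\[
(1-\pi_j^2)\,\partial_j\E[f_j\mid\pi]=\E\Big[f_j\sum_i(x_{ij}-\pi_j)\Bigm|\pi\Big].
\]
Integrating by parts in $\pi_j$ and summing over $j$, we obtain
\[
\sum_i\E\langle f,x_i-\pi\rangle=2\E\langle f,\pi\rangle\ge\frac{2p}3-\frac p6=\frac p2.
\]
Each inner product is at most $2p$. So for some $i$, the event $\langle f,x_i-\pi\rangle\ge p/(4k)$ has probability at least $1/(8k)$.

Now replace $x_i$ by a conditionally independent copy in the definition of $\cP$ only. This moves $\cP$ by at most $\gamma/k$ in total variation. By Hoeffding's inequality, the event then has probability at most $e^{-p/(32k^2)}\le\delta$. Apply \eqref{eq:group} conditionally on $\pi$ and all the vectors, and average:
\[
\frac1{8k}\le e^{2n\gamma\epsilon/k}\cdot2n\delta.
\]
Since $kn\delta\le\delta^{1/3}$, we get $\gamma\ge ckh/(n\epsilon)\ge c\min\{1,\sqrt{ph}/(n\epsilon)\}$. Finally, $Q\le2ph$ in this case.\qed

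\section{Proof of Theorem~\ref{thm:sep}}

Let $\gamma^2=\min\{1,\log(M)/(8n)\}$. Write $\mathbb{B}(x,r)$ for a closed ball, and take $\cC=\mathbb{B}(0,2)$. We build a smooth $C$-Lipschitz loss with $c\gamma$-PL population risks, on which every algorithm has excess risk at least $\gamma/2$ with probability at least $1/2$.

This suffices by scaling. Replacing $\ell(w;\cdot)$ by $A\ell(w/B;\cdot)$ multiplies $G$, $\mu$ and $\Err$ by $A/B$, $A/B^2$ and $A$, respectively. It reaches any prescribed $G$ and $\mu$, and preserves $\mu\,\Err/G^2\ge c\gamma^2$.

\paragraph{Step 1: cones and cutoffs.} Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0.9]$, $\psi'>0$ on $(0.9,1]$ and $\psi(1)=1$. Let $t_y(w)=\langle w,y\rangle/\|w\|$. The cones $\{t_y\ge0.9\}$, $y\in\cY$, are disjoint. For $\sigma\in\{\pm1\}^\cY$, define
\[
h_\sigma(w)=\|w\|\Big(\gamma-2\sum_{y\in\cY}\sigma_y\psi(t_y(w))\Big),\qquad H_y(w)=\|w\|\big(1-2\psi(t_y(w))\big).
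\]
These functions are positively homogeneous and smooth away from $0$. Their gradients have norm at most $C$, and their Hessians have operator norm at most $C/\|w\|$.

With $u=w/\|w\|$ and $t=t_y(w)$, a function $\|w\|g(t)$ has gradient $g(t)u+g'(t)(y-tu)$. Its squared norm is
\begin{equation}\label{eq:grad}
g(t)^2+(1-t^2)g'(t)^2.
\end{equation}
For $\vartheta\in[0,1]$, let $g_\vartheta(t)=(1-\vartheta)(1-2\psi(t))-\vartheta t$. Then $g_\vartheta(\pm1)=\mp1$. On $(-1,1)$ we have $g_\vartheta'<0$, unless $\vartheta=0$ and $t\le0.9$, where $g_\vartheta=1$. By compactness, \eqref{eq:grad} is at least $c_1^2$ for all $g=g_\vartheta$ and $t\in[-1,1]$, with a universal $c_1\in(0,1]$.

Fix a smooth radial cutoff $\chi$ with values in $[0,1]$ such that
\[
\chi=1\text{ on }\mathbb{B}(0,a),\qquad\chi(w)=0\text{ for }\|w\|\ge1,\qquad\|w\|\,\|\nabla\chi(w)\|\le c_1/4.
\]
A slowly varying function of $\log\|w\|$ does this for a universal $a\in(0,1)$. Let $\eta\le a/4$ be a small universal constant, fixed in Step 4. Choose a set $X\subset\mathbb{B}(0,\eta)$ of $64\cdot2^nM$ points. Choose $0<r\le\eta$ so small that the balls $\mathbb{B}(x,r)$, $x\in X$, are disjoint. They all lie in $\mathbb{B}(0,a/2)$.

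\paragraph{Step 2: the loss.} Write $(U_xf)(w)=rf((w-x)/r)$, an operation that preserves Lipschitz constants. We define \emph{codes} $\omega$ and functions $f_{\sigma,\omega}$ recursively. A code of depth $0$ is a vector $y\in\cY$, and $f_{\sigma,y}(w)=-\gamma\chi(w)\langle w,y\rangle$. A code of depth $j+1$ has one of two forms.
\begin{itemize}
\item An \emph{open} code is $\omega=(x,\omega')$, with $x\in X$ and $\omega'$ of depth $j$. Set
\[
f_{\sigma,\omega}(w)=2\big(\chi(w)-\chi((w-x)/r)\big)h_\sigma(w-x)+(U_xf_{\sigma,\omega'})(w).
\]
\item A \emph{closed} code is $\omega=(\zeta_x,\omega_x)_{x\in X}$, with signs $\zeta_x$ and codes $\omega_x$ of depth $j$. Set
\[
f_{\sigma,\omega}=\sum_{x\in X}\zeta_xU_xf_{\sigma,\omega_x}.
\]
\end{itemize}
The first term of the open formula vanishes on $\mathbb{B}(x,ar)$. Hence all these functions are $C^\infty$ and supported in the unit ball. That first term and the depth-$0$ functions have gradients bounded by a universal $C_1$. This follows from $|h_\sigma(w)|\le3\|w\|$, the bounds on $\nabla h_\sigma$ and $\nabla\chi$, and $\|w-x\|\le2\|w\|$ wherever $\nabla\chi(w)\ne0$.

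By induction, $\|\nabla f_{\sigma,\omega}\|\le C_1$ on $\{\|w\|\ge a\}$ and $\|\nabla f_{\sigma,\omega}\|\le2C_1$ everywhere. Indeed, all terms $U_xf$ vanish near $\{\|w\|\ge a\}$. In a closed code they have disjoint supports. In an open code, the first term vanishes for $\|w-x\|<ar$, and elsewhere the second has gradient at most $C_1$.

Let $k=3\cdot2^n$. An instance is $z=(\sigma,\omega)$, with $\omega$ of depth $k$. Define
\[
f_z=(1-\chi)h_\sigma+f_{\sigma,\omega},\qquad\ell(w;z,z')=\tfrac12\big(f_z(w)+f_{z'}(w)\big).
\]
This loss is $C$-Lipschitz. There are finitely many instances, so it is $L$-smooth on $\cC$ for some finite $L$.

\paragraph{Step 3: the distributions.} We define a random law $\pi$ on codes of depth $j$, with a \emph{label} $y\in\cY$. At depth $0$ it is the point mass at $y$. At depth $j+1$, draw a uniform $x^*\in X$. Put $y_{x^*}=y$, and draw independent uniform labels $y_x$ for $x\ne x^*$. For every $x$, independently draw a depth-$j$ law $\pi_x$ with label $y_x$. With these choices fixed, $\pi$ generates a code as follows.
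\begin{itemize}
\item With probability $1/2$, it outputs the open code $(x^*,\omega')$, where $\omega'\sim\pi_{x^*}$.
\item Otherwise it outputs a closed code with independent $\omega_x\sim\pi_x$, with $\zeta_{x^*}=1$, and with independent uniform signs $\zeta_x$ for $x\ne x^*$.
\end{itemize}
For a depth-$k$ law $\pi$ with label $y$, the distribution $\cP_{y,\pi}$ draws $\omega\sim\pi$ and $\sigma$ independently. The signs in $\sigma$ are independent, with $\E\sigma_y=\gamma$ and all other means zero. Thus $\E h_\sigma=\gamma H_y$. These distributions form our finite family.

\paragraph{Step 4: the PL condition.} Fix $\cP_{y,\pi}$. Let $x_1,\dots,x_k$ be the successive points $x^*$ of $\pi$, $\pi_{x^*}$, and so on. Set $o_0=0$, $o_{j+1}=o_j+r^jx_{j+1}$, $\chi_j(w)=\chi((w-o_j)/r^j)$ and $\chi_{-1}=1$. Terms with uniform signs have mean zero, so unrolling the recursion gives
\begin{equation}\label{eq:F}
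\frac{F(w)}\gamma=\sum_{j=0}^k\big(\chi_{j-1}(w)-\chi_j(w)\big)H_y(w-o_j)-\chi_k(w)\langle w-o_k,y\rangle.
\end{equation}
The balls $\mathbb{B}_j=\mathbb{B}(o_j,r^j)$ are nested, and $\chi_{j-1}=1$ near $\mathbb{B}_j$. We claim that $\|\nabla F\|\ge c_1\gamma/2$ everywhere. There are three cases.
\begin{itemize}
\item Outside $\mathbb{B}_0$, we have $F=\gamma H_y$, and Step 1 applies.
\item On $\mathbb{B}_j\setminus\mathbb{B}_{j+1}$ with $j<k$, locally $F/\gamma=(1-\chi_j)H_y(w-o_j)+\chi_jH_y(w-o_{j+1})$. If $\|w-o_j\|<ar^j$, this is $H_y(w-o_{j+1})$, and Step 1 applies. Otherwise $\|o_{j+1}-o_j\|\le(\eta/a)\|w-o_j\|$. The derivative bounds of Step 1 then show that $\nabla F/\gamma$ is within $C\eta/a$ of $\nabla H_y(w-o_j)$. We fix $\eta$ so that $C\eta/a\le c_1/2$.
\item On $\mathbb{B}_k$, with $v=w-o_k\ne0$, we have $F/\gamma=\|v\|g_{\chi_k(w)}(t_y(v))$. With $\chi_k$ frozen, the gradient has norm at least $c_1$. Differentiating $\chi_k$ adds at most $2\|v\|\|\nabla\chi_k\|\le c_1/2$. At $v=0$ the gradient is $-y$.
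\end{itemize}

The weights in \eqref{eq:F} are non-negative and sum to one, and $\|o_j\|\le1/2$. Hence $|F|\le3\gamma/2$ on the unit ball. It follows that $\min_\cC F=F(2y)=-2\gamma$ and $\Err\le4\gamma$ on $\cC$. The claim therefore gives $s_F^2\ge c\gamma\,\Err$ in the interior of $\cC$.

On the boundary, with $t=t_y(w)$,
\[
\Err(w)=4\gamma(1-\psi(t)),\qquad s_F(w)^2=\gamma^2\big[\max\{1-2\psi(t),0\}^2+4(1-t^2)\psi'(t)^2\big].
\]
The bracket is continuous and positive on $[-1,1)$. Near $t=1$ it is at least $c(1-t)$, because $\psi'(1)>0$. Since $1-\psi(t)\le C(1-t)$, we again have $s_F^2\ge c\gamma\,\Err$. So $F$ is $c\gamma$-PL.

Moreover, $\Err(w)<\gamma/2$ forces $\|w\|>1$ and $H_y(w)<0$, so that $t_y(w)>0.9$. Any such output identifies $y$.

\paragraph{Step 5: the label stays hidden.} Let $W_j^y$ be the joint law of $n$ codes drawn independently from one random depth-$j$ law with label $y$. Let $\Delta_j=\max_{y,y'}\mathrm{TV}(W_j^y,W_j^{y'})$.

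At depth $j+1$, condition on which of the $n$ codes are open. The law of this pattern does not depend on $y$. For each pattern, the codes can be generated from a draw of $W_j^y$, placed at $x^*$, and further randomness independent of $y$. So the conditional distance between two labels is at most $\Delta_j$.

With probability $2^{-n}$ all codes are closed, and then we have a second bound. Reveal the labels $y_x$ as well. For each $x\in X$, consider the column consisting of $y_x$, the $n$ signs at $x$ and the $n$ subcodes at $x$. Given $x^*$, the columns are independent. Those with $x\ne x^*$ have a common law $\nu$ that does not depend on $y$. The column at $x^*$ has law $\nu$ conditioned on the event that its label is $y$ and all its signs are $1$. This event has probability $q=2^{-n}/M$ under $\nu$.

Let $I_x$ indicate this event in column $x$. After averaging over $x^*$, the likelihood ratio of the columns with respect to $\nu^{\otimes X}$ is $\sum_xI_x/(q|X|)$. Its variance under $\nu^{\otimes X}$ is at most $1/(q|X|)=1/64$. Each label therefore gives a law within $1/16$ of $\nu^{\otimes X}$, and two labels give laws within $1/8$ of each other. Consequently,
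\[
\Delta_{j+1}\le(1-2^{-n})\Delta_j+2^{-n}/8,\qquad\text{and so}\qquad\Delta_k\le e^{-3}+\tfrac18<\tfrac14.
\]

Finally, draw $y$ uniformly, then $\pi$, then $D\sim\cP_{y,\pi}^n$. Replace the $n$ codes by an independent draw from $W_k^{y_0}$, for a fixed $y_0$. This changes the probability that an algorithm identifies $y$ by at most $1/4$. After the replacement, only the vectors $\sigma$ depend on $y$. Each has relative entropy at most $\gamma^2$ from the uniform law, so the data carry mutual information at most $n\gamma^2$ about $y$. By Fano's inequality, $y$ is then identified with probability at most
\[
\frac{n\gamma^2+\log2}{\log M}\le\frac14,
\]
where we used $\log M\ge p/8\ge8\log2$.

On the original data, every algorithm thus has $\Err\ge\gamma/2$ with probability at least $1/2$, on average over the family. The same holds for at least one of its members.\qed

\end{document}
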